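# Polynomial or Exponential: Tight Dichotomies for Homomorphism-Closed and Periodic Queries on Probabilistic Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact query evaluation on tuple-independent probabilistic databases, over finite signatures of any arity. Amarilli and Ceylan proved that this problem is #P-hard for every unbounded homomorphism-closed query of arity two. We show that, under the counting exponential-time hypothesis (#ETH), every unbounded homomorphism-closed query of any arity needs time $2^{\Omega(n)}$ on databases with $n$ facts. This holds even if all facts have the same fixed rational probability in $(0,1)$.

The bound comes from dichotomies for larger classes. *Periodic* queries include guarded negation fixpoint logic and guarded modular counting. With arbitrary probabilities, each of them either takes $O(n)$ arithmetic operations, or is #P-hard and, under #ETH, exponential. For period one, any two fixed probabilities in $(0,1)$ already give the hardness. For queries invariant under homomorphic equivalence, we obtain a polynomial-versus-exponential dichotomy for each single probability. Its boundary is different: some union of conjunctive queries is #P-hard in general but tractable at probability $1/2$. Unless FP = #P, this refutes a conjecture of Amarilli. Under the same assumption, the dichotomy fails if two disjuncts with disequalities may be added to a homomorphism-closed query.

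## 1. Introduction

A *tuple-independent database* (TID) keeps each of its facts independently with a given probability. For a fixed Boolean query $Q$, the *probabilistic query evaluation* problem $\mathrm{PQE}(Q)$ asks for the probability that the resulting instance satisfies $Q$. Dalvi and Suciu [DS12] showed that this problem is in FP or #P-hard for each union of conjunctive queries (UCQ). Amarilli and Ceylan [AC22] considered the queries closed under homomorphisms, which include Datalog and regular path queries. On signatures of arity two, they proved #P-hardness for all such queries that are *unbounded*, that is, not equivalent to a UCQ. They asked about higher arities, about negation and disequalities, and about the case where all probabilities are $1/2$. Amarilli [Ama23] settled the last question in arity two.

These results do not say how hard the hard queries are. Enumerating the possible worlds takes $2^n$ evaluations of $Q$ on a TID with $n$ facts. A #P-hardness proof leaves open that some queries admit a much faster algorithm, say in time $2^{\sqrt n}$.

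Our main result is that, under #ETH, there is nothing between polynomial and exponential time. We prove this in every arity, and for queries that need not be monotone. The property that we use is that repeating a part of an instance can only be detected modulo some integer. We call such queries *periodic*. They allow recursion, nested guarded negation and modular counting. Under stronger invariance assumptions, the same lower bound holds with only two fixed probabilities, or with only one.

The proof attaches a commutative algebra to the query and tests one identity in it. The identity says that facts without a common element behave independently. If it holds, the query decomposes into independent blocks. If it fails, we find the number of perfect matchings of a graph as the lowest-order coefficient of a power series. We do not use any earlier dichotomy.

Section 2 discusses related work, Section 3 gives definitions, and Section 4 states the results. Section 5 introduces the algebra, and Section 6 gives the algorithms. Sections 7 and 8 prove the lower bounds, for arbitrary and for fixed probabilities. Section 9 shows the limits of the results, and Section 10 concludes.

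## 2. Related Work

The closest results are [DS12, AC22, Ama23]. Kenig and Suciu [KS21] showed that the hard UCQs remain #P-hard with probabilities $1/2$ and $1$. With probability $1/2$ alone, hardness is known for a subclass of these [KS21] and for the hard self-join-free conjunctive queries [AK22]. Amarilli conjectured that it holds for every homomorphism-closed query that is not a safe UCQ [Ama23, Conjecture 1.2]. We prove the unbounded case of this conjecture and give a counterexample in the bounded case.

Dichotomies with negation or disequalities are known for syntactic fragments without recursion [OH08, GVS14, FO16]. Exponential lower bounds are known for particular circuit classes [BLRS13, MV26]. Those bounds are unconditional, whereas ours assume #ETH and apply to all algorithms.

We borrow several tools. Our algebra is the connection algebra of Freedman, Lovász and Schrijver [FLS07]. Lemma 5.3 is the commutator test of Shpilka and Volkovich [SV10]. Section 7 uses an algebraic form of the *dissociation* of [AC22], and Lemma 8.2 uses a form of *saturation* [Ama23]. Interpolation with parallel copies and prime exponents comes from the study of partition functions [BG05, CCL13]. Block interpolation is due to Curticapean [Cur18].

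## 3. Preliminaries

**Instances and pieces.** We fix a finite relational signature of maximal arity $r$. An *instance* is a finite set of facts. A *query* is an isomorphism-invariant map from instances to $\{0,1\}$. Quantifiers range over the elements that occur in facts.

We use two countably infinite supplies of elements, *names* and *anonymous* elements. Input instances use names only. A *piece* is an instance over both supplies, taken up to renaming of its anonymous elements. The product $hy$ of two pieces is their union after making their anonymous elements disjoint. Thus $h^k$ consists of $k$ copies of $h$ glued along its names.

For a set $X$ of names, $\exists_X h$ is the piece obtained by making the names of $X$ anonymous. For an instance $J$ and a finite set $C$ of names, $[J]_C$ is the piece in which all names outside $C$ are made anonymous. A fact is *within* a set if all its elements belong to the set.

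**Query classes.** A query $Q$ is *periodic* if for every piece $h$ there is an $m\ge1$ such that
$$Q(h^{m+1}y)=Q(hy)\quad\text{for all pieces } y .$$
It is *duplication-invariant* if we can always take $m=1$. It is *homomorphism-invariant* if it takes the same value on any two instances that have homomorphisms to each other. Since $h^2y$ and $hy$ are such instances, we have
$$\text{homomorphism-closed}\ \Rightarrow\ \text{homomorphism-invariant}\ \Rightarrow\ \text{duplication-invariant}\ \Rightarrow\ \text{periodic}.$$

For examples, consider the formulas built from atoms and equalities by existential quantification, by possibly infinite conjunctions and disjunctions with finitely many free variables, and by:

- *guarded negation*, $\gamma(\bar x)\wedge\neg\varphi(\bar x)$;
- *guarded counting modulo a fixed $m$*, $\gamma(\bar x)\wedge\exists^{\,i \bmod m}\bar y\,\varphi(\bar x,\bar y)$.

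Here $\gamma$ is an atom containing all of $\bar x$. It may be omitted if $\bar x$ has at most one variable.

**Proposition 3.1.** *Every sentence of this logic is periodic. It is duplication-invariant if it does not use counting.*

*Proof.* Take $m=1$ if there is no counting. Let $I=hy$ and $I'=h^{m+1}y$. There is a folding homomorphism $\rho:I'\to I$. For each copy of $h$ there is an embedding $\iota:I\to I'$ with $\rho\iota=\mathrm{id}$. We show by induction that all these maps preserve every formula. This implies that $I\models\varphi(\bar a)$ iff $I'\models\varphi(\iota\bar a)$.

The positive connectives are immediate. Every guarded tuple of $I'$ has the form $\iota\bar a$, which handles negation. For counting, the witnesses in the image of $\iota$ correspond to the witnesses in $I$. The others fall into orbits of size $m$ when we rotate the remaining $m$ copies. ∎

By unfolding fixpoints, this covers guarded negation fixpoint logic [BCS15], and so the modal $\mu$-calculus. It also covers "all out-degrees are even" and the parity of the number of answers of a Datalog query.

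**Probabilistic evaluation.** A TID is an instance with a rational probability on each fact, and $n$ denotes its number of facts. We write $\mathrm{PQE}_\Pi(Q)$ for the restriction of $\mathrm{PQE}(Q)$ to TIDs whose probabilities all lie in $\Pi$.

**Complexity background.** The hypothesis #ETH [DHM+14] states that, for some $\varepsilon>0$, the models of 3-CNF formulas with $k$ variables cannot be counted in time $O(2^{\varepsilon k})$. We call a problem on TIDs *exponentially hard* if both of the following hold:

- it is #P-hard under polynomial-time Turing reductions;
- assuming #ETH, there is an $\varepsilon>0$ such that no algorithm solves it in time $2^{\varepsilon n}$ times a polynomial in the input length.

**Theorem 3.2** ([Val79a; Cur18, Theorem 1.1]). *Computing the number $\mathrm{pm}(G)$ of perfect matchings of a bipartite graph $G$ is #P-hard. Under #ETH, there are $\varepsilon,c>0$ such that it cannot be done in time $O(2^{\varepsilon k})$ on bipartite graphs with $k$ vertices and at most $ck$ edges.*

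We may assume that both sides of $G$ have the same size $\nu$ and that all degrees are at most 3. Indeed, a vertex of larger degree can be split into two vertices that divide its edges between them and have one new common neighbor. This preserves $\mathrm{pm}(G)$, and doing it exhaustively increases the size linearly.

## 4. Result Statement

The notions of *safe* and *$p$-safe* query are given in Definition 5.2. Our first result allows arbitrary probabilities.

**Theorem 4.1 (Dichotomy).** *Let $Q$ be a periodic query.*

1. *If $Q$ is safe, then $\mathrm{PQE}(Q)$ is in FP and needs only $O(n)$ arithmetic operations. Moreover, $Q$ is definable in first-order logic with modular counting, and in first-order logic if it is duplication-invariant.*
2. *Otherwise, $\mathrm{PQE}(Q)$ is exponentially hard.*

Our second result fixes the probabilities.

**Theorem 4.2.** *Let $p\ne q$ be rationals in $(0,1)$.*

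1. *If $Q$ is duplication-invariant and not safe, then $\mathrm{PQE}_{\{p,q\}}(Q)$ is exponentially hard.*
2. *Let $Q$ be homomorphism-invariant. If $Q$ is $p$-safe, then it is first-order definable and $\mathrm{PQE}_{\{p\}}(Q)$ is in FP. Otherwise, $\mathrm{PQE}_{\{p\}}(Q)$ is exponentially hard.*

By Rossman's theorem [Ros08], a first-order query that is closed under homomorphisms on finite instances is equivalent to a UCQ. So we obtain the following strengthening of the main theorems of [AC22] and [Ama23].

**Corollary 4.3.** *Let $Q$ be an unbounded homomorphism-closed query of any arity. For every rational $p\in(0,1)$, the problem $\mathrm{PQE}_{\{p\}}(Q)$ is exponentially hard.*

When $Q$ itself can be evaluated in time $2^{O(n)}$, as for Datalog, enumeration matches these lower bounds up to the constant in the exponent.

**Effectiveness.** As in [AC22], the query is fixed and may even be undecidable. Each algorithm and reduction uses a finite amount of information about $Q$. We do not claim that this information can be computed from a description of $Q$.

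**Proof outline.** Propositions 6.2 and 6.3 give the tractable cases. Section 7 proves Theorem 4.1(2), by making the edges of a graph weak through small probabilities. Section 8 proves the hard cases of Theorem 4.2. There, small probabilities are not available, and we interpolate the number of parallel copies of a gadget down to zero instead.

## 5. The Algebra of a Query

Fix a periodic query $Q$. We assume that it is not identically false, as that case is trivial. Extend $Q$, the product and the maps $\exists_X$ linearly to complex combinations of pieces. Then
$$Q(\exists_Xx)=Q(x),\qquad \exists_X(xy)=x\,\exists_Xy\quad\text{if $x$ has no name in $X$.}\tag{1}$$

Call $x$ *null* if $Q(xy)=0$ for all pieces $y$. The null elements form an ideal, and we let $\mathcal A$ be the quotient algebra. By (1) we have $Q((\exists_Xx)y)=Q(x\,\exists_Xy)$, so $\exists_X$ is well defined on $\mathcal A$. So are $Q$ and the permutations of names.

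Let $\mathcal A_C$ be the subalgebra spanned by the pieces with names in the finite set $C$. By (1), an element $x\in\mathcal A_C$ is zero iff $Q(xy)=0$ for all pieces $y$ with names in $C$. Subalgebras contain the empty piece $1$. A *character* is an algebra homomorphism to $\mathbb C$ that maps $1$ to $1$.

**Lemma 5.1.**

1. *Every finitely generated subalgebra of $\mathcal A$ is isomorphic to some $\mathbb C^k$. Characters map pieces to $0$ or to roots of unity, and to $0$ or $1$ if $Q$ is duplication-invariant.*
2. *Characters of finitely generated subalgebras of $\mathcal A_C$ extend to $\mathcal A_C$. In particular, each nonzero element of $\mathcal A_C$ is nonzero under some character.*
3. *For a character $\chi$ of $\mathcal A_C$ and a finite set $Y\subseteq\mathcal A_C$, there is a combination $\kappa\in\mathcal A_C$ of pieces, with algebraic coefficients, such that $Q(\kappa)=1$ and $\kappa y=\chi(y)\kappa$ for all $y\in Y$.*

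*Proof.* Each piece satisfies an equation $h^{m+1}=h$ in $\mathcal A$, and this equation has simple roots. So finitely many pieces generate an algebra $\mathbb C^k$, whose subalgebras have the same form. This gives (1).

A character of a subalgebra of $\mathbb C^k$ extends to $\mathbb C^k$, and $\mathcal A_C$ is an increasing union of such algebras. This gives (2).

For (3), take finitely many pieces whose span contains $Y$. In the algebra that they generate, let $\epsilon$ be the minimal idempotent with $\chi(\epsilon)=1$. It is a polynomial in these pieces with algebraic coefficients. As $\epsilon\ne0$, some piece $h$ with names in $C$ has $Q(\epsilon h)\ne0$. Take $\kappa=\epsilon h/Q(\epsilon h)$. ∎

Give each fact $e$ a variable $w_e$, its *weight*. For an instance $I$, put
$$Z_C(I)=\sum_{J\subseteq I}\Big(\prod_{e\in J}w_e\Big)[J]_C .$$
For a TID $I$, let $\langle I\rangle_C\in\mathcal A_C$ be the expectation of $[J]_C$ over its possible worlds $J$. Up to a scalar, this is $Z_C(I)$ with weight $p/(1-p)$ on each fact of probability $p<1$. The probability of $Q$ is $Q(\langle I\rangle_\emptyset)$.

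**Definition 5.2.** The query $Q$ is *safe* if the polynomial identity
$$Z_C(I)\,Z_C(I-a-b)=Z_C(I-a)\,Z_C(I-b)\tag{2}$$
holds over $\mathcal A$ for every finite $C$, every instance $I$, and all distinct facts $a,b\in I$ with no common name outside $C$. It is *$p$-safe* if these identities hold when all weights equal $p/(1-p)$.

Write a multilinear polynomial as $P=P_{00}+w_aP_{10}+w_bP_{01}+w_aw_bP_{11}$, where the $P_{ij}$ involve neither $w_a$ nor $w_b$. Put $\Delta_{ab}(P)=P_{00}P_{11}-P_{10}P_{01}$. The difference of the two sides of (2) is $w_aw_b\,\Delta_{ab}(Z_C(I))$.

**Lemma 5.3.** *Let $P\ne0$ be a multilinear complex polynomial. Then $\Delta_{ab}(P)\ne0$ iff $w_a$ and $w_b$ occur in the same irreducible factor of $P$. If this holds after setting some other variables to zero, then it holds for $P$.*

*Proof.* The factors of $P$ have disjoint sets of variables, and $\Delta_{ab}(P)=P\,\partial_a\partial_bP-\partial_aP\,\partial_bP$. This vanishes if no factor contains both variables. Now let $P=GH$ with $G$ irreducible and containing both. Then $\Delta_{ab}(P)=H^2\Delta_{ab}(G)$. If it vanished, $G$ would divide $\partial_aG$ or $\partial_bG$. But each of these is nonzero and lacks a variable of $G$. The last claim holds because setting other variables to zero commutes with $\Delta_{ab}$. ∎

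**Witnesses.** Suppose that (2) fails for $C,I,a,b$. A fact $e$ within $C$ only contributes a factor $1+w_ee$ to $Z_C$. So neither $a$ nor $b$ is within $C$, and we may delete all such facts from $I$. Let $U$ and $V$ be the sets of names of $a$ and of $b$ outside $C$. They are nonempty and disjoint. We partition $I$ into three parts:

- the *left facts*, within $C\cup U$, which include $a$;
- the *right facts*, within $C\cup V$, which include $b$;
- the remaining *middle facts*.

By Lemma 5.1(2), the failure persists after applying some character of $\mathcal A_C$.

## 6. Tractability of Safe Queries

We first show that each character of a safe query splits the facts into independent blocks.

**Lemma 6.1.** *Let $Q$ be safe and let $\chi$ be a character of $\mathcal A_C$. The set of all facts has a partition into* blocks, *invariant under the permutations of names that fix $C$ pointwise, such that:*

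1. *For every instance $J$, we have $\chi([J]_C)=\prod_B\chi([J\cap B]_C)$.*
2. *Each fact within $C$ is a block by itself. For every other block $B$, the set $X_B$ of names outside $C$ common to all its facts is nonempty, and $B$ is invariant under the permutations that fix $C\cup X_B$ pointwise.*

*For a given $C$, only finitely many invariant partitions satisfy (2).*

*Proof.* Let $P_I=\chi(Z_C(I))$. This is a multilinear polynomial with constant term 1. Write $a\sim b$ if $a=b$ or if $w_a,w_b$ occur in the same irreducible factor of some $P_I$. By Lemma 5.3, this persists when $I$ grows, so $\sim$ is transitive. Its classes are the blocks.

Each irreducible factor of $P_J$ uses variables from only one block. Setting the variables of the other blocks to zero, we get $P_J=\prod_BP_{J\cap B}$. The coefficient of $\prod_{e\in J}w_e$ gives (1).

By safety and Lemma 5.3, any two distinct facts of a block share a name outside $C$. In particular, the facts within $C$ are singletons. Let $B$ be another block, and take distinct names $u,v\notin C\cup X_B$. Some fact of $B$ avoids $u$, and some fact of $B$ avoids $v$. For a fresh name $z$, the transpositions $(u\,z)$ and $(v\,z)$ therefore each fix a fact of $B$, so they preserve $B$. Hence so does $(u\,v)=(u\,z)(v\,z)(u\,z)$. This proves the invariance in (2). If $X_B$ were empty, $B$ would contain a fact together with a copy of it on fresh names outside $C$, which is impossible.

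Finally, there are finitely many orbits of facts under the permutations fixing a given finite set. The partition is determined by giving, for one fact in each orbit over $C$, the set $X_B$ of its block and the orbits over $C\cup X_B$ that make up this block. ∎

Let $N(C,j)\subseteq\mathcal A_C$ be the set of all elements $[J]_C$ such that each fact of $J$ has at most $j$ names outside $C$. It is closed under products. The set $N(C,0)$ is finite, and $N(\emptyset,r)$ contains all instances. We say that $N(C,j)$ is *definable* if, for each of its elements $y$, a formula with parameters $C$ expresses $[J]_C=y$ on such instances $J$.

**Proposition 6.2.** *Theorem 4.1(1) holds.*

*Proof.* We show by induction on $j$ that every $N(C,j)$ is finite and definable. The case $j=0$ is clear. For $j>0$ and a block $B$ that is not within $C$, we have
$$[J\cap B]_C=\exists_{X_B}[J\cap B]_{C\cup X_B}\ \in\ \exists_{X_B}N(C\cup X_B,\,j-1).$$
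The set on the right is finite, and depends only on $|X_B|\le r$. So all factors in Lemma 6.1(1) are values of $\chi$ on one finite set $Y$ of pieces, which does not depend on $\chi$. Take $m$ with $y^{m+1}=y$ for all $y\in Y$.

On $N(C,j)$, a character is determined by its partition and by its values on $Y$. So there are finitely many restrictions of characters to $N(C,j)$, and their values are $0$ or $m$-th roots of unity. As characters separate elements, $N(C,j)$ is finite.

For definability, it suffices to define the value $\chi([J]_C)$ for each of these restrictions. The blocks form finitely many orbits. In one orbit they are indexed by tuples $\bar x$ enumerating $X_B$, and each block is indexed by the same number $g$ of tuples. Whether a fact lies in the block of $\bar x$ depends only on its relation symbol and on equalities among its elements, $\bar x$ and $C$. By relativizing the formulas for $j-1$, we can thus define $\chi([J\cap B]_C)$ in terms of $\bar x$. Blocks disjoint from $J$ have value 1 and can be ignored. The product over all blocks is determined by whether the value $0$ occurs and by the number of tuples giving each other value, modulo $gm$. If $m=1$, no counting is needed. Taking $C=\emptyset$ and $j=r$ defines $Q$.

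For the algorithm, represent an element of the span of $N(C,j)$ by its values under the finitely many characters of this span. By Lemma 6.1(1) and independence,
$$\chi(\langle I\rangle_C)=\prod_B\chi\big(\exists_{X_B}\langle I\cap B\rangle_{C\cup X_B}\big),$$
where $X_B=\emptyset$ for the facts within $C$. We compute the other factors recursively, with $j-1$ in place of $j$.

The recursion has depth at most $r$. Up to renaming, it uses finitely many algebras and linear maps, which we hard-wire. For each character, the blocks partition $I$. So we use $O(n)$ arithmetic operations in a fixed number field. Each computed coordinate is the expectation of a function with a fixed finite range, so it has polynomial bit length. ∎

We now turn to a single probability. If $Q$ is homomorphism-invariant and $h'$ is a subinstance of a piece $h$, then $h'h=h$ in $\mathcal A$. Therefore its characters are *monotone*: $\chi(h)\le\chi(h')$.

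**Proposition 6.3.** *If $Q$ is homomorphism-invariant and $p$-safe, then it is first-order definable and $\mathrm{PQE}_{\{p\}}(Q)$ is in FP.*

*Proof.* Given $C$ and $e\in J$, let $J^e$ consist of $e$ and the facts of $J$ that share with $e$ a name outside $C$. We claim that
$$[J]_C=\prod_{e\in J}[J^e]_C .$$
Apply a character $\chi$. If $\chi([J]_C)=1$, all factors are 1 by monotonicity. Otherwise, take a minimal $J_0\subseteq J$ with $\chi([J_0]_C)=0$. If two distinct facts of $J_0$ shared no name outside $C$, then (2) for $J_0$ would read $1-p^{|J_0|}=1$. So $J_0\subseteq J^e$ for any $e\in J_0$, and the corresponding factor is 0. This proves the claim.

Let $X$ be the set of names of $e$ outside $C$. If the facts of $J$ have at most $j\ge1$ names outside $C$, then $[J^e]_C\in\exists_XN(C\cup X,j-1)$. By induction on $j$, the element $[J]_C$ is thus a product of idempotents from a fixed finite set, and first-order logic can express which of them occur. So each $N(C,j)$ is finite and first-order definable, and $Q$ is first-order definable.

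Every character is positive on $\langle I\rangle_C$, because the empty world has positive probability. So this element is invertible. By $p$-safety, the ratio $\langle I\rangle_C/\langle I-e\rangle_C$ does not change when we delete a fact outside $I^e$. Hence it equals $\langle I^e\rangle_C/\langle I^e-e\rangle_C$. We compute these two terms recursively over $C\cup X$, with $j-1$ in place of $j$, and apply $\exists_X$. Multiplying the ratios obtained by deleting the facts one by one gives $\langle I\rangle_C$. The depth is at most $r$ and the branching is at most $2n$. Bit lengths are polynomial as before. ∎

## 7. Hardness with Arbitrary Probabilities

In this section we prove Theorem 4.1(2). Take a witness $C,I,a,b$ with its sets $U,V$, and fix positive rational weights at which (2) fails.

**The edge gadget.** Let $T=T(t)\in\mathcal A[t]$ be $Z_{C\cup U\cup V}$ of the middle facts, with each weight multiplied by a variable $t$. Put
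$$T_U=\exists_VT,\qquad T_V=\exists_UT,\qquad T_0=\exists_{U\cup V}T .$$
All these polynomials have constant term 1, so we can define the power series
$$S=T_UT_VT_0^{-1},\qquad \Theta=T-S=\sum_{j\ge1}\theta_jt^j .$$
Intuitively, $S$ is the gadget with its two ends disconnected. By (1), we have $\exists_U\Theta=\exists_V\Theta=0$.

Call a piece *separated* if none of its facts meets both $U$ and $V$. Products of separated pieces are separated.

**Lemma 7.1.** *We have $Q(\theta_jy)\ne0$ for some $j$ and some separated piece $y$.*

*Proof.* Suppose not. Then $\exists_{U\cup V}(\alpha\Theta\beta)=0$ for all $\alpha\in\mathcal A_{C\cup U}$ and $\beta\in\mathcal A_{C\cup V}$, since multiplying $\alpha\beta$ by a piece with names in $C$ gives only separated pieces. Hence
$$\exists_{U\cup V}(\alpha T\beta)=\exists_U(\alpha T_U)\cdot\exists_V(\beta T_V)\cdot T_0^{-1}.$$
Take for $\alpha$ the weighted left facts, with or without $a$. Take for $\beta$ the weighted right facts, with or without $b$. The product form shows that the resulting $2\times2$ determinant vanishes. This determinant is a polynomial in $t$, and setting $t=1$ gives (2), a contradiction. ∎

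Let $d$ be the least such $j$, and take a corresponding $y$. Give fresh names to the anonymous elements of $y$, and add all its names outside $U\cup V$ to $C$. Let $L$ and $R$ be the sets of its facts that meet $U$ and $V$, respectively. Its other facts are within $C$, so
$$\eta=\exists_{U\cup V}(L\,\theta_d\,R)\ne0 .$$
Shrink $L$ and $R$ to a minimal pair with this property. Both remain nonempty, because $\exists_U\theta_d=\exists_V\theta_d=0$. Fix a character $\chi$ of $\mathcal A_C$ with $\chi(\eta)\ne0$.

**The vertex gadgets.** Pick $e_L\in L$ and $e_R\in R$, and a rational $\delta>0$ with $(1+\delta)^{|L|+|R|}<2$. Put
$$\alpha(x)=(x+e_L)\prod_{e\in L-e_L}(1+\delta e),\qquad \beta(x')=(x'+e_R)\prod_{e\in R-e_R}(1+\delta e).$$
By the minimality of $L$ and $R$, for all $x,x'$ we have
$$\chi\big(\exists_{U\cup V}(\alpha(x)\theta_d\beta(x'))\big)=\gamma,\qquad\text{where }\gamma=\delta^{|L|+|R|-2}\chi(\eta)\ne0.\tag{3}$$

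The expression $\chi(\exists_U(\alpha(x)T_U^3))$ is affine in $x$. At $t=0$, the coefficient of $x$ is at distance less than 1 from 1, since $|\chi(h)|\le1$ for each piece $h$. So there is a rational function $x(t)$, without a pole at $0$, such that
$$\chi\big(\exists_U(\alpha(x(t))\,T_U^3)\big)=0.\tag{4}$$
Define $x'(t)$ in the same way for $V$. Take $\kappa$ from Lemma 5.1(3), for $\eta$ and the coefficients of the polynomials $\exists_U(\alpha(x)T_U^3)$ and $\exists_V(\beta(x')T_V^3)$.

**The coding.** Let $G$ be a bipartite graph with $\nu$ vertices on each side and degrees at most 3. Take a fresh copy $U_u$ of $U$ for each left vertex $u$, and a fresh copy $V_v$ of $V$ for each right vertex $v$. Subscripts denote the corresponding copies of the gadgets. Define
$$\Phi(t,x,x')=Q\Big(\kappa\prod_u\alpha_u(x)\,T_{U,u}^{3-\deg u}\ \prod_v\beta_v(x')\,T_{V,v}^{3-\deg v}\ \prod_{uv\in G}T_{uv}\Big).$$

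**Proposition 7.2.** *We have $\Phi(t,x(t),x'(t))=\gamma^\nu\,\mathrm{pm}(G)\,t^{d\nu}+O(t^{d\nu+1})$.*

*Proof.* Write $T_{uv}=S_{uv}+\Theta_{uv}$ and expand the product. We get one term for each set $M$ of edges on which $\Theta$ is chosen.

For $uv\in M$, every other factor has no name in $U_u$ or no name in $V_v$. Their product is therefore a combination of pieces that are separated for these two sets. By the choice of $d$, we may drop the terms of order less than $d$ from $\Theta_{uv}$. Doing this for each edge of $M$ in turn shows that the term of $M$ is $O(t^{d|M|})$.

Suppose that $M$ does not cover a left vertex $u$. The factors with names in $U_u$ then multiply to $\alpha_u(x(t))T_{U,u}^3$. By (1) we may apply $\exists_{U_u}$ to this product. By (4), the result is annihilated by $\kappa$, so the term vanishes. The same holds for right vertices.

The remaining sets $M$ have at least $\nu$ edges, with equality exactly for the perfect matchings. By (3), each perfect matching contributes $\gamma^\nu$ to the coefficient of $t^{d\nu}$. ∎

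*Proof of Theorem 4.1(2).* The polynomial $\Phi$ has three variables and degree $O(\nu)$. Fix positive integer values of the variables and one piece in the expansion of $\kappa$.

No fact occurs in two factors of the product. Indeed, facts of $L$ and $R$ meet the names of a single vertex, and a middle fact either has an anonymous element or meets the names of both ends of its edge. So the value of $Q$ on the product is a known multiple of the probability of $Q$ on a TID with $O(\nu)$ facts. The facts from $\kappa$ have probability 1 in this TID.

We thus obtain $\Phi$ by interpolation, with polynomially many oracle calls. We then substitute the expansions of $x(t)$ and $x'(t)$ up to order $d\nu$, computing in a fixed number field. Proposition 7.2 gives $\mathrm{pm}(G)$. The reduction runs in polynomial time and its TIDs have linearly many facts, so Theorem 3.2 gives both lower bounds. ∎

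## 8. Hardness with Fixed Probabilities

In this section $Q$ is duplication-invariant, and $\Pi$ is $\{p\}$ or $\{p,q\}$.

A *random piece* is an element $\langle I\rangle_C$, for some finite $C$ and some TID $I$ with probabilities in $\Pi$. Characters take positive rational values on it, so it is invertible. By induction on size, each piece is a rational combination of the random pieces obtained by giving probability $p$ to all facts of its subinstances.

A piece or random piece is *loose* if each of its facts has an anonymous element. A product of loose random pieces is again a loose random piece, because the factors share no fact.

Fix $C$, and let $U$ be a finite set of names disjoint from $C$. A *pendant* at $U$ is a loose random piece with names in $C\cup U$. The pendants span the same algebra $\mathcal B_U$ as the loose pieces with these names. A *site* is a pair $(U,L)$, where $L$ is a random piece whose facts are all within $C\cup U$ and meet $U$.

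**Definition 8.1.** A *channel* consists of a set $C$, a character $\chi$ of $\mathcal A_C$, two sites $(U,L)$ and $(V,R)$ with $U\cap V=\emptyset$, and a random piece $E$ with names in $C\cup U\cup V$. We require that no fact of $E$ is within $C\cup U$ or within $C\cup V$, and that the bilinear form
$$(\alpha,\beta)\mapsto\chi\big(\exists_{U\cup V}(\alpha L\,E\,R\beta)\big)$$
on $\mathcal B_U\times\mathcal B_V$ has rank at least 2.

We first find a channel, and then turn it into gadgets for the reduction.

**Lemma 8.2.** *There is a channel if $Q$ is not safe and $\Pi=\{p,q\}$. There is also one if $Q$ is homomorphism-invariant and not $p$-safe, and $\Pi=\{p\}$.*

*Proof.* Take a witness $C,I,a,b$ with its sets $U,V$, and a character $\chi$ under which (2) fails.

*Two probabilities.* Let $I'$ be a copy of $I$ with all names outside $C\cup U$ replaced by fresh ones, and let $b'$ be its copy of $b$. Symmetrically, let $I''$ be a copy that keeps $C\cup V$, with $a''$ its copy of $a$. Put $P=\chi(Z_C(I'\cup I\cup I''))$.

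By Lemma 5.3, the variables of $b',a,b,a''$ all lie in one irreducible factor of $P$. So $\Delta_{b'a''}(P)\ne0$. This polynomial has degree at most 2 in each variable. It is therefore nonzero at a point where each weight corresponds to probability $0$, $p$ or $q$. Delete the facts of probability 0.

Let $L,E,R$ be the left, middle and right facts of $I$. The facts of $I'$ outside $I$, with $b'$ absent or certain, give two elements of $\mathcal B_U$. Likewise $I''$ gives two elements of $\mathcal B_V$. On these elements the form has a nonzero determinant.

*One probability.* Let $E$ be the middle facts. Let $L_1$ and $L_0$ be the left facts with and without $a$, and define $R_1,R_0$ likewise. The matrix $M_{ij}=\chi(\exists_{U\cup V}(L_iER_j))$ has positive entries and a nonzero determinant.

We use the following claim. *Let $\varphi,\varphi'$ be pendants at $U$. Suppose that, for $i=0,1$, there is a constant $c_i$ with $\chi(\exists_U(\alpha L_i\varphi'))=c_i\,\chi(\exists_U(\alpha L_i\varphi))$ for all $\alpha\in\mathcal B_U$. Then $c_0=c_1$.*

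To prove it, consider the pieces that are possible worlds of $\varphi$ or $\varphi'$. Take a maximal set $\mathcal J$ of them whose product $s$ satisfies $\chi(\exists_Us)=1$. For $h\in\mathcal J$ we have $sh=s$. For any other such world $h$, maximality and monotonicity give $\chi(\exists_U(sL_ih))=0$. So
$$\chi(\exists_U(sL_i\varphi))=\pi(\varphi)\,\chi(\exists_U(sL_i)),$$
where $\pi(\varphi)$ is the probability that the world of $\varphi$ is in $\mathcal J$. The same holds for $\varphi'$. These numbers are positive, thanks to the empty worlds. Taking $\alpha=s$ gives $c_i=\pi(\varphi')/\pi(\varphi)$ for both $i$, which proves the claim.

Now suppose that no pair $L_i,R_j$ gives a channel, so that all four forms have rank one. Fix $j$ and a pendant $\beta$ at $V$. The claim applies to $\varphi=\exists_V(ER_j)$ and $\varphi'=\exists_V(ER_j\beta)$. It shows that $\chi(\exists_{U\cup V}(L_iER_j\beta))/M_{ij}$ does not depend on $i$.

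This is exactly the hypothesis of the claim at $V$, for the pendants $\exists_U(L_0E)$ and $\exists_U(L_1E)$, with constants $M_{1j}/M_{0j}$. Hence $M_{10}/M_{00}=M_{11}/M_{01}$, a contradiction. ∎

The next lemma moves the two sites apart.

**Lemma 8.3.** *Take a channel with sites $(U,L),(V,R)$ and random piece $E$. Let primes denote copies in which $U$ is replaced by fresh names $U'$. For some pendant $\beta$ at $V$, the sites $(U,L),(U',L')$ and the loose random piece $\exists_V(E\,R\beta\,E')$ form a channel.*

*Proof.* Choose pendants $\alpha_0,\alpha_1$ at $U$ and $\beta_0,\beta_1$ at $V$ on which the form has a nonzero determinant. Put $\varphi_i=\exists_U(\alpha_iLE)$, which is a pendant at $V$, and put $\rho(y)=\chi(\exists_V(Ry))$. On the $\alpha_i$ and their copies, the new form has determinant $H(\beta)=\det\big(\rho(\beta\varphi_i\varphi_j)\big)_{i,j}$.

On the algebra generated by $\varphi_0,\varphi_1,\beta_0,\beta_1$, write $\rho=\sum_{\omega\in\Sigma}m_\omega\omega$ with distinct characters $\omega$ and nonzero $m_\omega$. Identify each character with its four values on the generators, a point of $\mathbb Q_{>0}^4$. Let $f(\omega)=\omega(\varphi_1)/\omega(\varphi_0)$. Since $\det(\rho(\varphi_i\beta_j))\ne0$, the function $f$ is not constant on $\Sigma$. By the Cauchy–Binet formula,
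$$H(\beta)=\sum_{\{\omega,\omega'\}\subseteq\Sigma}m_\omega m_{\omega'}\,\omega(\varphi_0)^2\,\omega'(\varphi_0)^2\,\big(f(\omega)-f(\omega')\big)^2\,\omega(\beta)\,\omega'(\beta).$$
If $\beta$ is a monomial in the four generators, then $\omega(\beta)\omega'(\beta)$ is this monomial evaluated at the coordinatewise product $\omega\omega'$.

Order $\mathbb Q_{>0}^4$ first by $f$ and then lexicographically. This order is compatible with multiplication. Let $\omega_1$ be the largest point of $\Sigma$, and $\omega_2$ the largest one with $f(\omega_2)<f(\omega_1)$. Every other pair with a nonzero coefficient has a product smaller than $\omega_1\omega_2$. So the total coefficient of the point $\omega_1\omega_2$ is nonzero. Evaluations at distinct points are linearly independent on monomials, so $H(\beta)\ne0$ for some monomial $\beta$. ∎

Apply Lemma 8.3 twice. Call the resulting sites $(U,L)$ and $(V,R)$, and the resulting loose random piece $T$.

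Say that a piece is *far* if, after giving fresh names to some of its anonymous elements, it is a product of three pieces: a loose one with no name in $V$, a loose one with no name in $U$, and one with no name in $U\cup V$. Far pieces are closed under products, and they include the worlds of all pendants at $U$ or $V$. The worlds of $T$ are far as well. To see this, name the elements of the site that became anonymous in the second application of the lemma.

**Deformations.** Let $g$ be a loose random piece. Write $g=\sum_\psi g_\psi\epsilon_\psi$, where the $\epsilon_\psi$ are the minimal idempotents of the algebra generated by its worlds. The $\epsilon_\psi$ are integer combinations of products of these worlds, and the $g_\psi$ are positive rationals. Take one nonzero variable $z_\ell$ for each prime $\ell$ occurring in the $g_\psi$. With $v_\ell$ the $\ell$-adic valuation, define the *deformation*
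$$g(z)=\sum_\psi\Big(\prod_\ell z_\ell^{v_\ell(g_\psi)}\Big)\epsilon_\psi .$$
At $z_\ell=\ell^s$ this equals $g^s=\exp(s\log g)$, for every $s\in\mathbb C$.

For $g=T$, put $D_\ell=\sum_\psi v_\ell(T_\psi)\epsilon_\psi$. Then $\log T=\sum_\ell(\log\ell)D_\ell$. Setting $z_\ell=1+\tau$ and the other variables to 1 turns $T(z)$ into $1+\tau D_\ell+O(\tau^2)$. The next lemma shows that this first-order term already links the two sites.

**Lemma 8.4.** *After enlarging $C$, there are a character $\chi$ of $\mathcal A_C$, an element $D=D_\ell$, and rational combinations $\alpha\in\mathcal B_U$, $\beta\in\mathcal B_V$ of pieces such that $\lambda(\alpha)=\rho(\beta)=0$ and $\Gamma(\alpha,\beta)\ne0$. Here*
$$\lambda(x)=\chi(\exists_U(xL)),\qquad\rho(x')=\chi(\exists_V(Rx')),\qquad\Gamma(x,x')=\chi\big(\exists_{U\cup V}(xL\,D\,Rx')\big).$$

*Proof.* Define the commuting linear maps $\mathsf E_Uy=\exists_U(Ly)/\exists_UL$ and $\mathsf E_Vy=\exists_V(Ry)/\exists_VR$. Write $y^\circ=(1-\mathsf E_U)(1-\mathsf E_V)y$.

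For $F=\log T$, the difference $F-F^\circ$ is the sum of an element of $\mathcal B_U$ and an element of $\mathcal B_V$. The exponential of an element of $\mathcal A$ is a polynomial in that element, and $\exp(F^\circ)-1$ is a multiple of $F^\circ$ by such a polynomial. Hence
$$T=y_Uy_V+F^\circ Y,$$
where $y_U\in\mathcal B_U$, $y_V\in\mathcal B_V$, and $Y$ is a combination of far pieces.

The term $y_Uy_V$ contributes a form of rank at most one to the channel. So $\exists_{U\cup V}(L\,F^\circ y\,R)\ne0$ for some far piece $y$. By linearity, the same holds with $D^\circ$ in place of $F^\circ$, for some $D=D_\ell$.

Name elements of $y$ as in the definition of far pieces, and add these names to $C$. By (1), we obtain loose pieces $\alpha_0\in\mathcal B_U$ and $\beta_0\in\mathcal B_V$ such that
$$\eta=\exists_{U\cup V}(\alpha_0L\,D^\circ R\beta_0)\ne0.$$
Put $\alpha=\alpha_0-\mathsf E_U\alpha_0$ and $\beta=\beta_0-\mathsf E_V\beta_0$. Then $\exists_U(\alpha L)=\exists_V(R\beta)=0$. Expanding with (1) gives $\eta=\exists_{U\cup V}(\alpha L\,D\,R\beta)$. Take $\chi$ with $\chi(\eta)\ne0$. ∎

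Interpolation does not give access to arbitrary combinations such as $\alpha$. We therefore replace them by products of deformations.

**Lemma 8.5.** *Let $\alpha,\varphi\in\mathcal B_U$ be combinations of pieces with algebraic coefficients, such that $\lambda(\alpha)=0$ and $\lambda(\alpha\varphi)\ne0$. Then some finite product $x$ of deformations of pendants, taken at algebraic points, satisfies $\lambda(x)=0$ and $\lambda(x\varphi)\ne0$.*

*Proof.* Take a finite set $\mathcal J$ of loose pieces, closed under subinstances, whose span contains $\alpha$ and $\varphi$. For $h\in\mathcal J$, let $g_h$ be the pendant in which all facts of $h$ have probability $p$. The $g_h$ generate the same algebra as $\mathcal J$. On this algebra, write $\lambda=\sum_{\omega\in\Sigma}m_\omega\omega$ with distinct characters and nonzero $m_\omega$. We view its elements as functions on $\Sigma$. By hypothesis, $\varphi$ is not constant.

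Let $\mathbb T$ be the group of all products $c\prod_hg_h^{s_h}$ with $c\ne0$ and $s_h\in\mathbb C$. Let $\overline{\mathbb T}$ be its closure in $\mathbb C^\Sigma$.

Suppose that $\varphi$ is not constant on a set $\Sigma'\subseteq\Sigma$ whose indicator is in $\overline{\mathbb T}$. This holds for $\Sigma'=\Sigma$. Choose $h\in\mathcal J$ with the fewest facts that is not constant on $\Sigma'$. Its proper subinstances are constant on $\Sigma'$. So $g=g_h$ takes exactly two positive values $c_0\ne c_1$ there, on parts $\Sigma_0$ and $\Sigma_1$. Multiply the indicator of $\Sigma'$ by $(g/c_i)^s$ and let $s$ tend to $+\infty$ or $-\infty$. This shows that the indicators of both parts are in $\overline{\mathbb T}$. Passing to a part whenever possible, we reach a set $\Sigma'$ such that $\varphi$ has constant values $\varphi_0\ne\varphi_1$ on its two parts.

For $y=\prod_hg_h^{s_h}$, put $\mu_i=\sum_{\omega\in\Sigma_i}m_\omega\omega(y)$. Both $\mu_0$ and $\mu_1$ are entire functions of the exponents. Neither is identically zero, since these products span the algebra. Fix $y$ with $\mu_0\mu_1\ne0$.

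Take a sequence $x_k\in\mathbb T$ that converges on $\Sigma$ to $y$ times the indicator of $\Sigma'$. Locally uniformly in $\zeta\in\mathbb C$, we have
$$\lambda(x_kg^\zeta)\to\mu_0c_0^\zeta+\mu_1c_1^\zeta,\qquad \lambda(x_kg^\zeta\varphi)\to\varphi_0\mu_0c_0^\zeta+\varphi_1\mu_1c_1^\zeta .$$
The first limit has an isolated zero, and the second limit does not vanish there. By Hurwitz's theorem, for large $k$ some $x=x_kg^\zeta$ satisfies $\lambda(x)=0$ and $\lambda(x\varphi)\ne0$.

Up to a scalar, $x$ is a product $\prod_hg_h(z_h)$. The two conditions are an equation and an inequation between Laurent polynomials in the $z_h$ with algebraic coefficients. By the Nullstellensatz, they have an algebraic solution. ∎

*Proof of the hardness claims of Theorem 4.2.* Take $\alpha,\beta$ from Lemma 8.4. Apply Lemma 8.5 at $U$ with $\varphi=\exists_V(DR\beta)$, obtaining $x$. Then apply it at $V$ with $\varphi=\exists_U(xLD)$, obtaining $x'$. We now have
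$$\lambda(x)=\rho(x')=0,\qquad \gamma=\Gamma(x,x')\ne0 .$$
Take $\kappa$ from Lemma 5.1(3) for the elements $\exists_U(xL)$, $\exists_V(Rx')$ and $\exists_{U\cup V}(xLDRx')$. Let $T[\tau]=1+\tau D+O(\tau^2)$ be the deformation described above. For a bipartite graph $G$ with $\nu$ vertices on each side and degrees at most 3, use fresh copies of the sites to define
$$\Phi(\tau)=Q\Big(\kappa\prod_ux_uL_u\ \prod_vx'_vR_v\ \prod_{uv\in G}T_{uv}[\tau]\Big).$$

Expand each edge factor as $1+(T_{uv}[\tau]-1)$. The term in which the second summand is chosen on a set $M$ of edges is $O(\tau^{|M|})$. It vanishes if $M$ misses a vertex, because $\kappa$ annihilates $\exists_U(xL)$ and $\exists_V(Rx')$. So the coefficient of $\tau^\nu$ in $\Phi$ is $\gamma^\nu\,\mathrm{pm}(G)$.

It remains to compute $\Phi$. Write $\kappa$ as a fixed combination of random pieces, and treat each of them separately. The product uses a constant number of loose random pieces $g$, each deformed at $O(\nu)$ places. For each $g$, divide its places into groups of at most $b$, and give each group its own tuple $z$ of variables.

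The value of $Q$ is now a Laurent polynomial in all these variables. In the variables of one group, its monomials belong to a known set of size $K=b^{O(1)}$. Substitute $z_\ell=\ell^s$ with $0\le s<K$, choosing $s$ independently for each group. This puts $s$ copies of $g$ at each place of the group. No two factors share a fact, so the value is the probability of $Q$ on a TID with probabilities in $\Pi$ and $O(K\nu)$ facts.

By unique factorization, distinct monomials take distinct values at $z_\ell=\ell$. The resulting linear system is thus a tensor product of invertible Vandermonde systems. Solving it gives the Laurent polynomial. We obtain $\Phi$ by substituting the fixed algebraic points and $1+\tau$.

With one group for each $g$, this is a polynomial-time reduction, which proves #P-hardness. With a constant $b$, it makes $2^{O(\nu\log b/b)}$ calls on TIDs with $O(K\nu)$ facts. Its remaining work is polynomial in this number of calls and in $\nu$. Suppose that $\mathrm{PQE}_\Pi(Q)$ could be solved in time $2^{\varepsilon n}$ times a polynomial, for every $\varepsilon>0$. Choosing first $b$ large and then $\varepsilon$ small, we would compute $\mathrm{pm}(G)$ in time $O(2^{\varepsilon'\nu})$ for any given $\varepsilon'>0$. Under #ETH, this contradicts Theorem 3.2. ∎

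## 9. Limits of the Dichotomy Results

We show that two features of our statements cannot be removed.

**One probability is not always enough.** Theorem 4.2(2) uses $p$-safety instead of safety. The two notions differ already for UCQs.

**Proposition 9.1.** *There is a UCQ $Q$ of arity two such that $\mathrm{PQE}(Q)$ is exponentially hard and $\mathrm{PQE}_{\{1/2\}}(Q)$ is in FP.*

*Proof.* We use unary relations $\mathsf R,\mathsf T$ and binary relations $\mathsf A_1,\mathsf A_2,\mathsf A_3,\mathsf B,\mathsf C,\mathsf D$. Every binary atom below has arguments $(x,y)$, and juxtaposition denotes conjunction. Let
$$Q=\exists x\,y\ \Big[\mathsf R(x)\mathsf A_1\mathsf A_2\mathsf A_3\ \vee\ \mathsf C\mathsf D\,\mathsf T(y)\ \vee\ \mathsf B\mathsf C\mathsf A_3(\mathsf A_1\vee\mathsf A_2)\ \vee\ \mathsf B\mathsf C\mathsf D(\mathsf A_1\vee\mathsf A_2\vee\mathsf A_3)\Big].$$

Fix an ordered pair $(x,y)$ of elements of the input. Let $M_{xy}(i,j)$ count the subsets of its binary facts that falsify the bracket when $\mathsf R(x)$ has truth value $i$ and $\mathsf T(y)$ has truth value $j$. We claim that this matrix has rank one.

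If some $\mathsf A_k$ is missing from the input, its rows are equal. If $\mathsf C$ or $\mathsf D$ is missing, its columns are equal. Suppose that these five facts are present. The subsets without $\mathsf B$ are counted by the first matrix below, which has rank one. This settles the case where $\mathsf B$ is missing. Otherwise, the subsets with $\mathsf B$ add the second matrix:
$$\begin{pmatrix}32&24\\28&21\end{pmatrix}+\begin{pmatrix}22&21\\20&19\end{pmatrix}=\begin{pmatrix}54&45\\48&40\end{pmatrix}.$$
Here $22=16+5+1$ counts the subsets without $\mathsf C$, those with $\mathsf C$ but not $\mathsf D$, and those with both. Since $54\cdot40=45\cdot48$, the claim holds.

Write $M_{xy}(i,j)=f_{xy}(i)g_{xy}(j)$. The number of subinstances that violate $Q$ is then
$$\prod_x\Big(\sum_i\prod_yf_{xy}(i)\Big)\cdot\prod_y\Big(\sum_j\prod_xg_{xy}(j)\Big),$$
where each sum ranges over the truth values that the input allows. This is computable in polynomial time.

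All disjuncts of $Q$ are connected, so $h\mapsto1-Q(h)$ is multiplicative on pieces without names. Its linear extension vanishes on null elements: multiplying a null element by a model of $Q$ shows that its coefficients sum to zero. It is therefore a character $\chi$ of $\mathcal A_\emptyset$.

Let $I$ consist of $a=\mathsf R(1)$, $b=\mathsf T(2)$ and all six binary facts on $(1,2)$. Set all weights except that of $\mathsf B$ to 1. The coefficient of $w_{\mathsf B}^2$ in $\Delta_{ab}(\chi(Z_\emptyset(I)))$ is then $22\cdot19-21\cdot20\ne0$. So $Q$ is not safe, and Theorem 4.1 applies. ∎

Hence Conjecture 1.2 of [Ama23] is false unless FP = #P.

**Disequalities.** A periodic query cannot tell one copy of a piece from $m+1$ copies. The queries below only distinguish one copy from several, in the sense that $Q(h^3y)=Q(h^2y)$ for all $h,y$.

**Proposition 9.2.** *Consider the unions of a homomorphism-closed query with at most two conjunctive queries having one disequality each, over relations of arity at most two.*

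1. *Some such query has infinitely many minimal models, and its PQE problem is in FP.*
2. *If FP ≠ #P, then some such query has a PQE problem that is neither in FP nor #P-hard.*

*Proof.* For (1), let $Q$ state that there is a directed $\mathsf S$-cycle or an element with two distinct $\mathsf S$-successors. Every simple cycle is a minimal model. Let $q_x$ be the probability that no fact leaving $x$ is kept, and $q_{xy}$ the probability that $\mathsf S(x,y)$ is the only one kept. The worlds violating $Q$ are the forests directed towards their roots. By the directed matrix-tree theorem [Tut48], their total probability is the determinant of the matrix with off-diagonal entries $-q_{xy}$ and diagonal entries $q_x+\sum_{y\ne x}q_{xy}$.

For (2), let $\Lambda\subseteq\mathbb N$, and let $Q_\Lambda$ state that one of the following holds:

- two distinct elements are in $\mathsf U$;
- some element has two distinct $\mathsf S$-successors;
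- some element of $\mathsf T$ has an $\mathsf S$-successor;
- there is an $\mathsf S$-walk from $\mathsf U$ to $\mathsf T$ whose length is in $\Lambda$.

If the first three conditions fail, there is at most one walk from $\mathsf U$ to $\mathsf T$, and it is a simple path. Let $N_k$ be the probability that they fail and this path has length $k$. Then $\Pr(Q_\Lambda)=\Pr(Q_\emptyset)+\sum_{k\in\Lambda}N_k$. By independence, $\Pr(Q_\emptyset)$ is computable in polynomial time. So is $N_k$ for each fixed $k$, by enumerating paths. Thus $\mathrm{PQE}(Q_\Lambda)$ is in FP for finite $\Lambda$. Also, $N_k=0$ once $k$ is at least the number of elements.

For cofinite $\Lambda$, we reduce from counting the simple paths from $s$ to $t$ in a directed graph, which is #P-hard [Val79b]. Delete the edges leaving $t$, and make $\mathsf U(s)$ and $\mathsf T(t)$ certain. For small $\tau>0$, give each edge leaving $x$ the weight $\tau/(1-\tau d_x)$, where $d_x$ is the out-degree of $x$. Given that at most one of these edges is kept, each is kept with probability $\tau$. So $N_k$ equals $(1-\Pr(Q_\emptyset))\,\tau^k$ times the number of paths of length $k$. We interpolate in $\tau$, and handle the finitely many missing lengths by brute force.

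Now diagonalize as in Ladner's theorem [Lad75], deciding ever longer initial segments of $\Lambda$. A given polynomial-time algorithm errs on some TID if we complete the current segment by including all later integers. We adopt this completion up to the size of that TID. A given polynomial-time reduction from counting perfect matchings errs on some graph if we complete the segment by excluding all later integers. We adopt this completion up to the size of its largest oracle call. Alternating over all algorithms and all reductions defines the required $\Lambda$. ∎

## 10. Conclusions

Under #ETH, evaluating a periodic query on TIDs takes either linearly many arithmetic operations or exponential time. Every unbounded homomorphism-closed query is on the exponential side, in every arity and for every fixed rational probability in $(0,1)$.

Three questions remain open here. First, we obtain a dichotomy for a single probability only for homomorphism-invariant queries, since Lemma 8.2 and Proposition 6.3 use monotone characters. Second, Section 8 needs positive character values. It therefore covers neither modular counting nor the probabilities $\{1/2,1\}$ that [KS21] handles for all hard UCQs. Third, Proposition 9.2 uses infinitely many disjuncts, so it leaves room for a dichotomy between FP and #P-hardness for finite unions of conjunctive queries with disequalities.

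## References

- [AC22] A. Amarilli and İ. İ. Ceylan. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. *LMCS* 18(1), 2022.
- [AK22] A. Amarilli and B. Kimelfeld. Uniform reliability of self-join-free conjunctive queries. *LMCS* 18(4), 2022.
- [Ama23] A. Amarilli. Uniform reliability for unbounded homomorphism-closed graph queries. *ICDT*, 2023.
- [BCS15] V. Bárány, B. ten Cate and L. Segoufin. Guarded negation. *JACM* 62(3), 2015.
- [BG05] A. Bulatov and M. Grohe. The complexity of partition functions. *TCS* 348, 2005.
- [BLRS13] P. Beame, J. Li, S. Roy and D. Suciu. Lower bounds for exact model counting and applications in probabilistic databases. *UAI*, 2013.
- [CCL13] J.-Y. Cai, X. Chen and P. Lu. Graph homomorphisms with complex values: a dichotomy theorem. *SIAM J. Comput.* 42(3), 2013.
- [Cur18] R. Curticapean. Block interpolation: a framework for tight exponential-time counting complexity. *Inf. Comput.* 261, 2018. arXiv:1511.02910.
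- [DHM+14] H. Dell, T. Husfeldt, D. Marx, N. Taslaman and M. Wahlén. Exponential time complexity of the permanent and the Tutte polynomial. *ACM TALG* 10(4), 2014.
- [DS12] N. Dalvi and D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *JACM* 59(6), 2012.
- [FLS07] M. Freedman, L. Lovász and A. Schrijver. Reflection positivity, rank connectivity, and homomorphism of graphs. *J. AMS* 20, 2007.
- [FO16] R. Fink and D. Olteanu. Dichotomies for queries with negation in probabilistic databases. *ACM TODS* 41(1), 2016.
- [GVS14] E. Gribkoff, G. Van den Broeck and D. Suciu. Understanding the complexity of lifted inference and asymmetric weighted model counting. *UAI*, 2014.
- [KS21] B. Kenig and D. Suciu. A dichotomy for the generalized model counting problem for unions of conjunctive queries. *PODS*, 2021.
- [Lad75] R. Ladner. On the structure of polynomial time reducibility. *JACM* 22(1), 1975.
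- [MV26] S. Mengel and H. Vinall-Smeeth. New compilation lower bounds for lineages. arXiv:2612.18629, 2026.
- [OH08] D. Olteanu and J. Huang. Using OBDDs for efficient query evaluation on probabilistic databases. *SUM*, 2008.
- [Ros08] B. Rossman. Homomorphism preservation theorems. *JACM* 55(3), 2008.
- [SV10] A. Shpilka and I. Volkovich. On the relation between polynomial identity testing and finding variable disjoint factors. *ICALP*, 2010.
- [Tut48] W. T. Tutte. The dissection of equilateral triangles into equilateral triangles. *Proc. Cambridge Philos. Soc.* 44, 1948.
- [Val79a] L. Valiant. The complexity of computing the permanent. *TCS* 8, 1979.
- [Val79b] L. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8(3), 1979.
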